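# Identifiability of Direct Effects from Summary Causal Graphs under Instantaneous Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary causal graph records which time series of a dynamic system influence which others, but not at what lags. The known criteria for identifying the direct effect of one instant on another from such a graph assume an acyclic full-time causal graph. However, feedback that is faster than the sampling rate creates cycles, and unrestricted linear models with cycles are never globally identifiable. This paper shows that identifiability returns when the feedback is stable, in a sense that every acyclic linear model satisfies. All direct effects on the series of a strongly connected component are then identifiable if and only if no two of these series point to each other. The result holds at every parameter value and uses neither faithfulness nor instruments. It covers linear models with arbitrary noise of finite variance, and nonlinear additive-noise models with Gaussian-type tails. In the linear case we also compute the direct effects by linear programming, in time polynomial in the dimension and a condition number. Counterexamples show that the stability threshold is sharp and that additivity of the noise cannot be dropped.

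## Introduction

Many questions about a dynamic system concern a single mechanism: how a variable responds to one of its causes when its other causes are held fixed. In a structural causal model (SCM), this response is the direct effect. Experts can rarely specify the full-time causal graph (FTCG) of a dynamic SCM, but they can often draw its summary causal graph (SCG), which has one vertex per time series and omits the lags.

Assaad, Ez-Zejjari, and Zan (2023) identified linear direct effects from SCGs whose only cycles are self-loops. Ferreira and Assaad (2024a) treated arbitrary SCGs through adjustment sets, and asked whether their results extend to cyclic FTCGs and to nonlinear mechanisms. Later work gave sufficient conditions for nonparametric direct effects (Ferreira and Assaad 2024b), and showed that under faithfulness an instantaneous edge can remain unoriented only between two series that point to each other (Loranchet and Assaad 2025). All these results assume an acyclic FTCG. That assumption is itself knowledge about lags, since it says that every feedback loop takes at least one sampling period.

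With instantaneous cycles, even the static linear problem is difficult. If the equations are only required to have a unique solution, no cyclic graph is globally identifiable, and a directed cycle on three or more vertices generically has two parameter values with the same covariance (Drton, Foygel, and Sullivant 2011). For graphs with at most one edge per pair of vertices, the number of such values is generically finite (Améndola et al. 2020). These two results are the closest to ours. Uniqueness has been obtained for special families (Wegge 1996), and for generic parameters under further conditions on the graph (Rubio-Ramírez, Waggoner, and Zha 2010; Foygel, Draisma, and Drton 2012; see also arXiv:2612.18781). Other approaches rely on non-Gaussian noise (Lacerda et al. 2008), on generic nonlinearity (Mooij et al. 2011), or on experiments (Hyttinen, Eberhardt, and Hoyer 2012).

In this work, we replace acyclicity by stability of the instantaneous feedback. Our contribution has two parts. First, we characterize the strongly connected components of an SCG in which all direct effects are identifiable, for linear and for nonlinear mechanisms, with no exceptional parameter values. Cycles through three or more series are harmless, however many there are and however they overlap. Second, we show how to compute the effects in the linear case, where adjustment no longer works.

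The next section introduces the models. We then state and prove the identifiability result, turn to estimation, and conclude. A technical appendix contains the remaining proofs.

## Problem Setup

Let $\mathcal V$ be a finite set of time series. A series may be vector-valued. Capital letters $X,Y,W$ denote series, and $i,j,k$ denote their scalar coordinates. We write $V_t$ for the vector of all coordinates at time $t$, and $H_t=(V_{t-1},\dots,V_{t-\gamma_{max}})$ for the history up to a maximal lag. For matrices and vectors, inequalities are entrywise, $|B|$ is the matrix of absolute values, and $\rho$ is the spectral radius. We write $a\asymp b$ if $a/b$ lies between two positive constants.

**Definition 1 (Dynamic SCM).** A *dynamic SCM* consists of equations
$$Y_t:=f_Y(V_t,H_t)+\xi_{Y_t},\qquad Y\in\mathcal V,\ t\in\mathbb Z,$$
where each *mechanism* $f_Y$ is continuous and does not depend on $Y_t$. The SCM is *linear* if every mechanism is affine.

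**Definition 2 (Direct Effect).** The *direct effect* of $X_{t-\gamma}$ on $Y_t$ is the change in $f_Y$ when the argument $X_{t-\gamma}$ moves between two given values and the other arguments are held at given values. In a linear SCM it is described by the coefficient $\alpha_{X_{t-\gamma},Y_t}$ of $X_{t-\gamma}$ in $f_Y$.

**Assumption 1 (No Hidden Confounding between Series).** For each $t$, the noises $\xi_{Y_t}$, $Y\in\mathcal V$, and the past $(V_s)_{s<t}$ are jointly independent. Each noise is centered and has a finite, positive definite covariance.

**Assumption 2 (Stationarity).** The mechanisms and the laws of the noises do not depend on $t$.

**Assumption 3 (Stable Feedback).** There is a matrix $L\ge0$ with $\rho(L)<1$ such that, for all $i,x,y,h$,
$$|f_i(x,h)-f_i(y,h)|\le\sum_jL_{ij}|x_j-y_j|.$$

The matrix $L$ is unknown, and two candidate models may have different ones. For a linear SCM with instantaneous coefficient matrix $B$, Assumption 3 says that $\rho(|B|)<1$. This is exactly the condition under which repeated updates of the equations reach equilibrium whatever their order and their bounded delays (Chazan and Miranker 1969). It is therefore a natural notion of stability when lags are unknown.

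Every linear SCM with an acyclic FTCG satisfies Assumption 3, however large its coefficients, because $|B|$ is then nilpotent. The same is true of acyclic SCMs with Lipschitz mechanisms.

**Definition 3 (Regular Noise).** A noise is *regular* if it has a density $\asymp e^{-\phi}$, where $\phi$ has a Lipschitz gradient and
$$\liminf_{\|u\|\to\infty}\frac{\langle u,\nabla\phi(u)\rangle}{\|u\|^2}>0.\tag{1}$$

Examples are nondegenerate Gaussian noises, their sums with independent bounded noises, and strongly log-concave noises with a Lipschitz score.

We consider two classes of SCMs satisfying Assumptions 1–3. The *linear class* has linear mechanisms and arbitrary noises. The *regular class* has arbitrary mechanisms and regular noises. In both classes the noise laws are unknown.

**Definition 4 (Summary Causal Graph).** An *SCG* is a directed graph $\mathcal G_s$ on $\mathcal V$, possibly with cycles and self-loops. An SCM is *compatible* with $\mathcal G_s$ if $f_Y$ depends on an instant of $X$ only when $X\to Y$ is in $\mathcal G_s$. A *reciprocal pair* consists of two distinct series with $X\rightleftarrows Y$.

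Thus an edge permits an effect without guaranteeing one. Ferreira and Assaad (2024a) also require each edge to be active at some lag. Our positive results hold under that convention too, and we return to the negative one after the proof.

**Definition 5 (Identifiability from an SCG).** Let $\mathcal K\subseteq\mathcal V$ be a set of series with known mechanisms. A quantity is *identifiable from $\mathcal G_s$ given $\mathcal K$* in a class if it takes the same value in any two compatible SCMs of that class that have the same observed distribution and the same $f_W$ for all $W\in\mathcal K$. When $\mathcal K$ is not mentioned, it is empty.

## Complete Graphical Identifiability under Feedback

We first give the main result and its proof, then some consequences, and finally the limits of its assumptions.

**Theorem 1.** *Let $\mathcal G_s$ be an SCG, let $\mathcal K\subseteq\mathcal V$, and let $\mathcal S$ be a strongly connected component of the graph $\mathcal G_s-\mathcal K$ obtained by deleting $\mathcal K$. In the linear class, and also in the regular class, the following are equivalent:*

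1. *$\mathcal S$ contains no reciprocal pair.*
2. *The mechanism and the noise law of every $Y\in\mathcal S$ are identifiable from $\mathcal G_s$ given $\mathcal K$.*
3. *All direct effects on the series of $\mathcal S$, at all lags, are identifiable from $\mathcal G_s$ given $\mathcal K$.*

The idea is that a discrepancy between two models in the mechanism of $Y$ must be offset by discrepancies at the children of $Y$. When no child of $Y$ is also a parent, the values of the children can be chosen freely while we examine $Y$. We put them at equilibrium for the first model. Stability of the first model keeps the resulting points bounded, and stability of the second makes the discrepancy contract. The resulting recursion resembles the uniqueness argument of Dobrushin (1968).

The proof uses two lemmas. In both we fix a history $h$, omit it from the notation, and write $r(x)=x-f(x)$ for the vector of residuals.

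**Lemma 1.** *Under Assumption 3, let $v=(I-L)^{-1}\mathbf 1$ and $\|z\|_v=\max_i|z_i|/v_i$. Let $\mathcal C$ be a set of coordinates.*

*(a) With the other coordinates fixed, $x_{\mathcal C}\mapsto r_{\mathcal C}(x)$ is a bijection of $\mathbb R^{\mathcal C}$. It is bi-Lipschitz, with constants depending only on $L$.*

*(b) If $y$ agrees with $x$ outside $\mathcal C$ and $r_{\mathcal C}(y)=r_{\mathcal C}(x^*)$, then $\|y-x^*\|_v\le\|x-x^*\|_v$.*

*Proof.* We have $v\ge\mathbf 1$ and $Lv=v-\mathbf 1\le\theta v$ for some $\theta<1$. Hence $f$ is a $\theta$-contraction for $\|\cdot\|_v$. Banach's fixed point theorem gives the bijection in (a), and this bijection multiplies distances by a factor between $1-\theta$ and $1+\theta$.

In (b), every $k\in\mathcal C$ satisfies
$$|y_k-x^*_k|=|f_k(y)-f_k(x^*)|\le\theta v_k\|y-x^*\|_v.$$
Unless $y=x^*$, the maximum defining $\|y-x^*\|_v$ is therefore attained outside $\mathcal C$. ∎

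Now take two SCMs of the regular class that are compatible with $\mathcal G_s$, and mark the second with tildes. Define
$$g_Y(x)=\phi_Y(r_Y(x))-\tilde\phi_Y(\tilde r_Y(x)).$$

**Lemma 2.** *Let $\mathcal S$ be a set of series with no reciprocal pair, and fix the present values of all other series. Suppose that $\sum_{Y\in\mathcal S}g_Y$ is a bounded function of the remaining coordinates $x$. Then, for every $Y\in\mathcal S$ and every $x$,*
$$\phi_Y(u)-\tilde\phi_Y\big(u+f_Y(x)-\tilde f_Y(x)\big)=o(\|u\|)\qquad\text{as }\|u\|\to\infty.\tag{2}$$

*Proof.* We work only with the coordinates of $\mathcal S$, and replace $L$ and $\tilde L$ by their principal submatrices. Their spectral radii remain below one. The letter $c$ denotes constants that do not depend on $x$ or on the shifts $s$ used below.

By (1), each $\phi_W$ has a minimizer $\mu_W$, so $\nabla\phi_W(\mu_W)=0$. Let $x^*$ solve $r(x^*)=\mu$. Let $Ch(Y)$ be the set of children of $Y$ in $\mathcal S\setminus\{Y\}$. By Lemma 1(a), there is a unique point $T_Yx$ that agrees with $x$ outside $Ch(Y)$ and satisfies
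$$r_W(T_Yx)=\mu_W\qquad\text{for all }W\in Ch(Y).$$

Since $\mathcal S$ has no reciprocal pair, $g_Y$ does not depend on the coordinates of $Ch(Y)$. Moreover, changing a coordinate $j$ of $Y$ changes only $g_Y$ and the $g_W$ with $W\in Ch(Y)$. Put $y=T_Yx$. Boundedness of the sum at $y$ and at $y+se_j$ gives
$$|g_Y(x+se_j)-g_Y(x)|\le c+\sum_{W\in Ch(Y)}|g_W(y+se_j)-g_W(y)|.\tag{3}$$

*Step 1: $g_Y$ is uniformly Lipschitz in the coordinates of $Y$.* For a coordinate $j$ of $Y$, put
$$\psi_j(x)=\partial_j\phi_Y(r_Y(x))-\partial_j\tilde\phi_Y(\tilde r_Y(x)).$$
Neither $f_Y$ nor $\tilde f_Y$ depends on $x_Y$, so $\psi_j=\partial g_Y/\partial x_j$.

Take $s=1$ in (3). As the gradients are Lipschitz, the left side is at least $|\psi_j(x)|-c$. For the right side, let $W\in Ch(Y)$ and move from $y$ to $y+e_j$.

- The residual $r_W$ moves a bounded distance from $\mu_W$. Hence $\phi_W(r_W)$ changes by at most $c$.
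- For each coordinate $k$ of $W$, the residual $\tilde r_k$ moves by at most $\tilde L_{kj}$. Also $\partial_k\tilde\phi_W(\tilde r_W(y))=-\psi_k(y)$, because $\nabla\phi_W(r_W(y))=0$. Hence $\tilde\phi_W(\tilde r_W)$ changes by at most $c+\sum_{k\text{ of }W}\tilde L_{kj}|\psi_k(y)|$.

We obtain
$$|\psi_j(x)|\le c+\sum_k\tilde L_{kj}\,|\psi_k(T_Yx)|.$$
Let $m_j$ be the maximum of the continuous function $|\psi_j|$ on the box $\|x-x^*\|_v\le R$, where $v$ comes from the first model. By Lemma 1(b), every $T_Y$ maps this box into itself. Thus $m\le c\mathbf 1+\tilde L^\top m$. Since $(I-\tilde L^\top)^{-1}\ge0$, it follows that $m\le c(I-\tilde L^\top)^{-1}\mathbf 1$. This bound does not depend on $R$, so every $\psi_j$ is bounded.

*Step 2: $g_W$ is bounded on the set $\{r_W=\mu_W\}$.* On this set, $\nabla\tilde\phi_W(\tilde r_W)$ has coordinates $-\psi_k$, so it is bounded. By (1), $\tilde r_W$ is bounded there, and hence so is $g_W$.

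*Step 3: $g_Y$ grows sublinearly in the coordinates of $Y$.* For a coordinate $j$ of $Y$, define
$$\omega_j(\tau)=\sup_{x,\ |s|\le\tau}|g_Y(x+se_j)-g_Y(x)|,\qquad\lambda_j=\limsup_{\tau\to\infty}\frac{\omega_j(\tau)}{\tau}.$$
By Step 1, $\lambda_j$ is finite.

Consider (3) with $|s|\le\tau$. By Step 2, $|g_W(y)|\le c$. At $y+se_j$, each coordinate $k$ of $W$ satisfies $|r_k-\mu_k|\le L_{kj}\tau$. Since $f_W$ does not depend on $x_W$, we can reach $\{r_W=\mu_W\}$ by shifting these coordinates one at a time, each by at most $L_{kj}\tau$. Hence
$$|g_W(y+se_j)|\le c+\sum_{k\text{ of }W}\omega_k(L_{kj}\tau).$$
Inequality (3) now gives $\omega_j(\tau)\le c+\sum_k\omega_k(L_{kj}\tau)$, so $\lambda\le L^\top\lambda$. Iterating and using $\rho(L)<1$, we get $\lambda=0$.

Finally, let $x_Y$ vary and keep the other coordinates fixed. With $u=r_Y(x)$, the function $g_Y$ is the left side of (2). It is $o(\|u\|)$ because $\lambda=0$. ∎

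*Proof of Theorem 1.* Clearly 2 implies 3.

To see that 3 implies 1, suppose that $X\rightleftarrows Y$ in $\mathcal S$. We use the classical bivariate example, on one coordinate of each series. Start from zero mechanisms and standard Gaussian noises, and fix $0<a<1$. In one model set $Y_t:=aX_t+\xi_{Y_t}$, with noise variance $1-a^2$. In the other, exchange $X$ and $Y$. Both models lie in both classes. They have the same distribution and the same mechanisms on $\mathcal K$, but different direct effects.

It remains to prove that 1 implies 2. Take two models as in Definition 5. In the first, the conditional law of $V_t$ given $H_t=h$ is the image $P_h$ of the noise law under the inverse of $r(\cdot,h)$. Define $\tilde P_h$ likewise. We first prove the following.

*Claim: if the noises are regular and $P_h=\tilde P_h$, then $f_Y(\cdot,h)=\tilde f_Y(\cdot,h)$ for all $Y\in\mathcal S$.*

A bi-Lipschitz bijection distorts Lebesgue measure by bounded factors. By Lemma 1(a), $P_h$ therefore has a density $\asymp\exp(-\sum_Y\phi_Y(r_Y))$, and similarly for $\tilde P_h$. So $\sum_{Y\in\mathcal V}g_Y$ is bounded almost everywhere, and everywhere by continuity. For $W\in\mathcal K$ we have $r_W=\tilde r_W$, so the two noises of $W$ have the same law and $g_W$ is bounded. Therefore
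$$\prod_{Y\notin\mathcal K}e^{-\phi_Y(r_Y)}\asymp\prod_{Y\notin\mathcal K}e^{-\tilde\phi_Y(\tilde r_Y)}.\tag{4}$$

Partition $\mathcal V\setminus\mathcal K$ into $\mathcal S$, the set $\mathcal D$ of its other descendants in $\mathcal G_s-\mathcal K$, and the rest $\mathcal R$. No edge goes from $\mathcal D$ to $\mathcal S\cup\mathcal R$, and none goes from $\mathcal S$ to $\mathcal R$.

Integrate (4) over $x_{\mathcal D}$. Only the factors indexed by $\mathcal D$ depend on $x_{\mathcal D}$, and by Lemma 1(a) their product has integral $\asymp1$ on each side. Hence $\sum_{Y\in\mathcal S\cup\mathcal R}g_Y$ is bounded. Once the values outside $\mathcal S$ are fixed, the terms indexed by $\mathcal R$ are constant. Lemma 2 applies for every choice of these values, so (2) holds for every $Y\in\mathcal S$ at every point $x$.

Suppose that $f_Y-\tilde f_Y$ takes two values that differ by $d\ne0$. Subtracting the two instances of (2) gives $\tilde\phi_Y(u+d)-\tilde\phi_Y(u)=o(\|u\|)$. At $u=sd$, however, this difference equals
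$$\int_s^{s+1}\langle d,\nabla\tilde\phi_Y(\tau d)\rangle\,\mathrm d\tau,$$
which by (1) exceeds a positive multiple of $s$ for large $s$. So $f_Y-\tilde f_Y=\tilde r_Y-r_Y$ is constant. Both residuals have mean zero under $P_h$, so the constant is zero. This proves the claim.

In the regular class, the conditional densities are positive, so the law of $H_t$ has full support. Hence $P_h=\tilde P_h$ for a dense set of $h$. The claim and continuity give $f_Y=\tilde f_Y$.

In the linear class, the mean of $P_h$ is affine in $h$, and its covariance is constant and positive definite. The vector $H_t$ satisfies no nontrivial affine relation, because the latest instant in such a relation would have a singular covariance given the earlier ones. Hence $P_h$ and $\tilde P_h$ have the same mean and covariance for every $h$. Replace every noise by a Gaussian noise with the same covariance. This leaves the mechanisms unchanged and makes $P_h=\tilde P_h$ for every $h$. The claim again gives $f_Y=\tilde f_Y$.

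In both classes, the law of $\xi_{Y_t}=Y_t-f_Y(V_t,H_t)$ is then determined as well. ∎

A reciprocal pair that avoids $\mathcal K$ lies inside one component of $\mathcal G_s-\mathcal K$. The theorem therefore says exactly which mechanisms must be obtained by other means, such as experiments.

**Corollary 1.** *In either class, the whole SCM is identifiable from $\mathcal G_s$ given $\mathcal K$ if and only if $\mathcal K$ contains a member of every reciprocal pair.*

The case $\gamma_{max}=0$ is a statement about static models.

**Corollary 2.** *Let $G$ be a directed graph without self-loops. Let $B$ range over the matrices supported on $G$ with $\rho(|B|)<1$, and $D$ over the positive diagonal matrices. The map*
$$(B,D)\mapsto(I-B)^{-1}D(I-B)^{-\top}$$
*is injective if and only if $G$ has no reciprocal pair.*

**Example 1.** Take the cycle $X\to Y\to Z\to X$ with a self-loop on each series. By Theorem 1, all direct effects are identifiable, whether or not the FTCG is acyclic. Condition 1 in Theorem 1 of Ferreira and Assaad (2024a) classifies the effects along this cycle as non-identifiable. The negative half of that theorem should thus be read as a statement about adjustment sets, which is what its proof considers.

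**Example 2.** Take a tournament on $n$ scalar series, that is, one edge between each pair. The static model has $n(n+1)/2$ parameters, as many as the covariance matrix. For the $n!$ acyclic tournaments, Corollary 2 is the uniqueness of the Cholesky factorization. It extends this uniqueness to stable factors on all $2^{n(n-1)/2}$ tournaments.

**Example 3.** Take the cycle $V^1\to V^2\to\dots\to V^6\to V^1$, and let the noises of $V^1_t$ and $V^4_t$ be confounded, with any strength. Merging $V^1$ and $V^4$ into one vector-valued series gives two triangles with a common vertex and no reciprocal pair. All direct effects remain identifiable. In general, instantaneous confounding within groups of mutually nonadjacent series is harmless whenever the merged SCG has no reciprocal pair.

The next proposition, proved in the appendix, shows where the theorem stops.

**Proposition 1.** *Without Assumption 3, or without additive noise, direct effects can fail to be identifiable from an SCG that has no reciprocal pair. More precisely:*

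*(a) For every $\delta>0$, this happens among linear Gaussian SCMs with $\rho(B)<1$ and $\rho(|B|)<1+\delta$.*

*(b) It happens among SCMs with independent noises whose mechanisms are smooth, increasing in their noise, and Lipschitz in their parents with $\rho(L)$ arbitrarily small.*

## Estimation in Linear Models

In this section the series are scalar, the SCM is in the linear class, and $\mathcal S$ is a strongly connected component of $\mathcal G_s$ with $n$ series.

Let $Z_t$ consist of $H_t$ and the present values of the non-descendants of $\mathcal S$. Up to intercepts, the equations of $\mathcal S$ read
$$S_t=BS_t+\Gamma Z_t+\xi_{S_t},$$
where $\xi_{S_t}$ has a diagonal covariance $D$. The non-descendants at time $t$ are functions of $H_t$ and their own noises, so $\xi_{S_t}$ is independent of $Z_t$. Regressing $S_t$ on $Z_t$ gives the slope $\Pi$ and the inverse residual covariance $\Theta$, where
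$$\Pi=(I-B)^{-1}\Gamma,\qquad\Theta=M^\top M,\qquad M=D^{-1/2}(I-B).\tag{5}$$
It suffices to recover $M$, since $B_{ij}=-M_{ij}/M_{ii}$ for $i\ne j$ and $\Gamma=(I-B)\Pi$.

For a square matrix $A$, let $\langle A\rangle$ have diagonal entries $A_{ii}$ and off-diagonal entries $-|A_{ij}|$. Write $\|A\|_1=\sum_{ij}|A_{ij}|$ and $\|A\|_{\max}=\max_{ij}|A_{ij}|$.

**Definition 6 (Condition Number).** For an integer $\kappa\ge1$, let $\mathcal M_\kappa$ be the set of $n\times n$ matrices $M$ such that:

- $M_{ij}=0$ unless $i=j$ or $j\to i$,
- $\|M\|_{\max}\le\kappa$, and
- $\langle M\rangle v\ge\mathbf 1$ for some $v\in\{1,\dots,\kappa\}^n$.

The matrix $M$ of every stable model lies in some $\mathcal M_\kappa$. Indeed, $\langle M\rangle=D^{-1/2}(I-|B|)$ sends some positive vector to a positive vector. We may take that vector rational and then rescale it.

**Theorem 2.** *Suppose that $\mathcal S$ contains no reciprocal pair. Let $M\in\mathcal M_\kappa$ and $\Theta=M^\top M$.*

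*(a) Every $A\in\mathcal M_\kappa$ satisfies $\|M-A\|_1\le\tfrac12\kappa^2\,\|\Theta-A^\top A\|_1$.*

*(b) There is a deterministic algorithm that receives the graph, $\kappa$, a rational $\varepsilon\in(0,1)$ and a rational matrix $\hat\Theta$ with $\|\hat\Theta-\Theta\|_{\max}\le\varepsilon$, and returns $\hat M$ with*
$$\|\hat M-M\|_{\max}\le8n^2\kappa^2\varepsilon.$$
*Its running time is polynomial in $n$, $\kappa$ and the bit length of the input.*

The direct effects thus inherit the convergence rate of the regression (5), and no edge needs to be bounded away from zero.

*Proof of (a).* Let $A$ be any matrix with the zero pattern of Definition 6, and let $u$ be any positive vector. Let $v$ be the vector given by Definition 6 for $M$. Put $\Delta=M-A$ and $s_{ij}=\operatorname{sign}(\Delta_{ij}+\Delta_{ji})$.

For $i\ne j$, at most one of $\Delta_{ij}$ and $\Delta_{ji}$ is nonzero. Hence $s_{ij}\Delta_{ij}=|\Delta_{ij}|$ and $s_{ij}\Delta_{ji}=|\Delta_{ji}|$ for all $i,j$. Define
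$$\delta_{ijk}=\big(s_{ij}\Delta_{ki}M_{kj}-|\Delta_{ki}|\langle M\rangle_{kj}\big)+\big(s_{ij}A_{ki}\Delta_{kj}-\langle A\rangle_{ki}|\Delta_{kj}|\big).$$
The first bracket is zero if $k=j$ and nonnegative otherwise. The second is zero if $k=i$ and nonnegative otherwise. So $\delta_{ijk}\ge0$.

Since $\Theta-A^\top A=\Delta^\top M+A^\top\Delta$, we have the identity
$$\begin{aligned}\sum_{i,j}u_iv_js_{ij}(\Theta-A^\top A)_{ij}={}&\sum_{k,i}u_i|\Delta_{ki}|(\langle M\rangle v)_k+\sum_{k,j}v_j|\Delta_{kj}|(\langle A\rangle u)_k\\&+\sum_{i,j,k}u_iv_j\delta_{ijk}.\end{aligned}\tag{6}$$
For $A\in\mathcal M_\kappa$, let $u$ be its vector from Definition 6. The left side is then at most $\kappa^2\|\Theta-A^\top A\|_1$, and the right side is at least $2\|\Delta\|_1$. ∎

Part (b) is proved in the appendix by applying (6) inside a linear program.

We next consider components that do contain reciprocal pairs. Ferreira and Assaad (2024a) expected their results to survive cyclic FTCGs. The following proposition confirms that their identifiable effects remain identifiable, although the formula must change.

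**Proposition 2.** *Let $X\to Y$ with $X\ne Y$ and $Y\in\mathcal S$. Suppose that $Y$ is the only child of $X$ in $\mathcal S$, counting self-loops, and that $\gamma>0$ or $X\notin\mathcal S$. Let $\pi$ be the column of $\Pi$ that corresponds to $X_{t-\gamma}$. Then $\alpha_{X_{t-\gamma},Y_t}=0$ if $\pi=0$, and otherwise*
$$\alpha_{X_{t-\gamma},Y_t}=\frac{\pi^\top\Theta\pi}{(\Theta\pi)_Y}.$$
*The hypotheses hold for every effect along an edge that is identifiable according to Theorem 1 of Ferreira and Assaad (2024a).*

*Proof.* Write $\alpha$ for the effect. The relevant column of $\Gamma$ is $\alpha e_Y$, so $\pi=\alpha(I-B)^{-1}e_Y$. By (5), $(\Theta\pi)_Y=\alpha/D_{YY}$ and $\pi^\top\Theta\pi=\alpha^2/D_{YY}$. This gives the formula.

Suppose that $X$ has a child $W\ne Y$ in $\mathcal S$, and follow a shortest directed path from $W$ to $Y$. If the path contains $X$, then $X$ is a descendant of $Y$ and lies on a cycle avoiding $Y$. This is Condition 1 of the cited theorem. Otherwise $X\to W\to\dots\to Y$ is a directed non-direct path through descendants of $Y$, which is its Condition 2. Finally, if $\gamma=0$ and $X\in\mathcal S$, then a directed path from $Y$ to $X$, read backwards, satisfies its Condition 2(a). ∎

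The weights $\Theta\pi$ are those used to recover a structural shock from an external instrument (Stock and Watson 2018). By comparison, the first adjustment set of Ferreira and Assaad returns $\pi_Y=\alpha[(I-B)^{-1}]_{YY}$, which is in general biased under feedback.

For the remaining effects, one number per reciprocal pair is enough.

**Proposition 3.** *If two stable models give the same $\Theta$ and have $B\ne\tilde B$, then some $i\ne j$ satisfy*
$$(B_{ij}-\tilde B_{ij})(B_{ji}-\tilde B_{ji})<0.$$

The proof is in the appendix. It follows that all direct effects on $\mathcal S$ are determined once, for each reciprocal pair in $\mathcal S$, one of the two instantaneous coefficients is given or the two are known to be equal. In particular, it is enough to know that one direction of each pair acts only with a lag.

## Conclusion

We showed that, under stable feedback, reciprocal pairs are the only obstacle to identifying all direct effects from a summary causal graph. This holds without knowledge of the lags, for cyclic full-time graphs, and for nonlinear mechanisms with regular additive noise. In the linear case, one regression followed by a sequence of linear programs recovers the effects.

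Several questions remain open. Theorem 1 is complete for the set of all effects on a component. For a single effect in a component with a reciprocal pair, we have only sufficient conditions. The nonlinear proof uses the tails of the distribution, so it gives no convergence rate and does not cover heavy-tailed noise. The linear programs are of polynomial size but large, and a faster method with the same guarantee would be useful. Finally, Example 3 is not a complete treatment of hidden confounding.

## Technical Appendix

### Proof of Proposition 1

(a) Take five series indexed modulo 5, with edges $i\to i+1$ and $i\to i+2$. There is no reciprocal pair. Let $C$ be the permutation matrix of the shift $i\mapsto i+1$. For $a$ near 1, put
$$N_a=(I+aC)(I-C/2),\qquad B_a=I-N_a=-(a-\tfrac12)C+\tfrac a2C^2.$$
Since $(I+aC)^\top(I+aC)=(1+a^2)I+a(C+C^\top)$, we have $N_a^\top N_a=a^2N_{1/a}^\top N_{1/a}$. So the Gaussian models without lags that have $(B,D)=(B_a,I)$ and $(B_{1/a},a^{-2}I)$ share their distribution. Their coefficients differ for $a\ne1$.

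Now $\rho(|B_a|)=(3a-1)/2$ tends to 1 as $a\to1$, while
$$\rho(B_1)=\max_{z^5=1}\frac{|z^2-z|}{2}=\sin\frac{2\pi}5<1.$$
By continuity, both models meet the stated bounds when $a$ is close enough to 1.

(b) Take the edges $Z\to X$, $Z\to Y$, $X\to W$, $Y\to W$ and $W\to Z$, and use no lags. Let $p$ and $F$ be the density and distribution function of the equal mixture of $N(-\pi/2,1)$ and $N(\pi/2,1)$. Then $\int e^{\mathrm iu}p(u)\,\mathrm du=0$. Define
$$q(x)=e^{-\mathrm ix}\int_{-\infty}^xe^{\mathrm iu}p(u)\,\mathrm du,\qquad F_\varepsilon(x,z)=F(x)+\varepsilon\operatorname{Re}\big(q(x)e^{\mathrm iz}\big).$$
We have $q'+\mathrm iq=p$ and $|q|\le\min(F,1-F)\le cp$ for a constant $c$. For small $\varepsilon>0$, it follows that $\partial_xF_\varepsilon\ge p/2$ and $|\partial_zF_\varepsilon|\le c\varepsilon p$. Thus $F_\varepsilon(\cdot,z)$ is a smooth increasing distribution function whose inverse is $2c\varepsilon$-Lipschitz in $z$.

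Consider the model
$$X:=F_\varepsilon(\cdot,Z)^{-1}(U),\qquad Y:=\xi_Y,\qquad W:=X+Y+\xi_W,\qquad Z:=W+\xi_Z.$$
Here $U$ is uniform on $(0,1)$, $\xi_Y$ has density $p$, and $\xi_W,\xi_Z$ have the standard Gaussian density $\varphi$. The Lipschitz matrix has spectral radius $(2c\varepsilon)^{1/3}$, so the solution is unique for small $\varepsilon$.

The map from the variables to the noises is $(F_\varepsilon(x,z),\,y,\,w-x-y,\,z-w)$. Its Jacobian determinant is
$$\partial_xF_\varepsilon+\partial_zF_\varepsilon=p(x)(1+\varepsilon\cos z).$$
The observed density is therefore
$$p(x)\,p(y)\,\varphi(w-x-y)\,\varphi(z-w)\,(1+\varepsilon\cos z).$$
It is symmetric in $x$ and $y$. Exchanging the roles of $X$ and $Y$ gives a second compatible model with the same distribution.

Integrating $q'+\mathrm iq=p$ gives $\int q=-\mathrm i$. In the first model,
$$\mathbb E[X\mid do(Z=z)]=-\int(F_\varepsilon-F)\,\mathrm dx=-\varepsilon\sin z.$$
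In the second, $Z$ has no effect on $X$. ∎

### Proof of Theorem 2(b)

We use a relaxation in the style of Sherali and Adams (1990). Turning a simple identifiability proof into a convex program is a general method, surveyed by Raghavendra, Schramm, and Steurer (2018).

The algorithm maintains a matrix $M^0$ and a radius $R$ with $\|M-M^0\|_{\max}\le R$. It starts from $M^0=0$ and $R=\kappa$. While $R\ge8n^2\kappa^2\varepsilon$, it halves $R$ by the round described below. It then returns $M^0$. There are $O(1+\log(1/\varepsilon))$ rounds.

*The grid.* Put $\eta=R/(16n^3\kappa^3)$ and $\tau=\varepsilon+3n\kappa\eta$. For each position allowed by Definition 6, introduce a variable $A_{ij}$ ranging over the multiples of $\eta$ within $R+\eta$ of $M^0_{ij}$. The other entries of $A$ are zero. Introduce also variables $u_i\in\{1,\dots,\kappa\}$. Consider the constraints
$$\tau\pm(\hat\Theta-A^\top A)_{ij}\ge0,\qquad(\langle A\rangle u)_k\ge0.\tag{7}$$
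They hold when $A$ is $M$ rounded to the grid and $u=v$. Indeed, rounding changes each entry of $M^\top M$ by at most $3n\kappa\eta$, and each entry of $\langle M\rangle v$ by at most $n\kappa\eta\le1$.

*The linear program.* Let $\mathcal F_d$ be the set of functions on the grid that depend on at most $d$ variables. Each left side $q$ in (7) is a sum of functions in $\mathcal F_2$. We look for a linear functional $\Lambda$ on the span of $\mathcal F_4$ such that:

- $\Lambda(1)=1$,
- $\Lambda(g)\ge0$ for every nonnegative $g\in\mathcal F_4$, and
- $\Lambda(gq)\ge0$ for every nonnegative $g\in\mathcal F_2$ and every left side $q$ in (7).

It suffices to impose these inequalities when $g$ is the indicator of a partial assignment. Fix one reference value for each variable. The indicators of assignments of at most four variables that avoid the reference values form a basis of the span. There are $O(n^2)$ variables with $O(n^3\kappa^3)$ values each, so this is a linear program of polynomial size. It is feasible, because evaluation at the rounded point satisfies it. We compute any solution $\Lambda$.

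*The error.* Regard both sides of (6) as functions of $(A,u)$ and apply $\Lambda$.

The sign $s_{ij}$ depends on at most one variable. Hence $u_i\mathbb 1[s_{ij}=1]$ and $u_i\mathbb 1[s_{ij}=-1]$ are nonnegative functions in $\mathcal F_2$. Multiplying them by the first constraints in (7) gives
$$\Lambda\big(u_is_{ij}(\hat\Theta-A^\top A)_{ij}\big)\le\kappa\tau.$$
Replacing $\hat\Theta$ by $\Theta$ adds at most $\kappa\varepsilon$. So $\Lambda$ of the left side of (6) is at most $n^2\kappa^2(\tau+\varepsilon)$.

On the right side, $u_i\delta_{ijk}$ is nonnegative and depends only on $u_i$, $A_{ki}$, $A_{kj}$ and the variable in $s_{ij}$. The third sum therefore contributes a nonnegative amount. So does the second, by the last constraints in (7) and because $|\Delta_{kj}|\in\mathcal F_1$. The first contributes at least
$$\sum_{k,i}\Lambda(|\Delta_{ki}|)\ge\sum_{k,i}|M_{ki}-\Lambda(A_{ki})|.$$

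Let the new $M^0$ have the entries $\Lambda(A_{ki})$, rounded to multiples of $\eta$. Its error is at most
$$n^2\kappa^2(\tau+\varepsilon)+\eta\le2n^2\kappa^2\varepsilon+4n^3\kappa^3\eta\le\frac R4+\frac R4.$$
So the radius can be halved. The rounding keeps all bit lengths polynomial. ∎

### Proof of Proposition 3

Put $N=I-B$, $\tilde N=I-\tilde B$ and $E=B-\tilde B$. Define
$$Q=\tilde D^{-1}(\tilde NN^{-1}-I),\qquad\tilde Q=D^{-1}(N\tilde N^{-1}-I).$$
Then $QN=\tilde D^{-1}E$ and $\tilde Q\tilde N=-D^{-1}E$. The equality $N^\top D^{-1}N=\tilde N^\top\tilde D^{-1}\tilde N$ gives $Q+\tilde D^{-1}=(\tilde Q+D^{-1})^\top$. Hence $Q_{ij}=\tilde Q_{ji}$ for $i\ne j$.

By stability, there are positive vectors $w$ and $\tilde w$ with $|B|^\top w<w$ and $|\tilde B|^\top\tilde w<\tilde w$.

Suppose that row $i$ of $Q$ is nonzero and that $j$ maximizes $|Q_{ij}|/w_j$ in this row. Then $|\sum_kQ_{ik}B_{kj}|<|Q_{ij}|$. So $(QN)_{ij}$, and hence $E_{ij}$, is nonzero and has the sign of $Q_{ij}$. Since $E$ has zero diagonal, $j\ne i$.

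In the same way, if row $j$ of $\tilde Q$ is nonzero and $i$ maximizes $|\tilde Q_{ji}|/\tilde w_i$ in this row, then $i\ne j$, and $-E_{ji}$ is nonzero and has the sign of $\tilde Q_{ji}$.

As $E\ne0$, the matrix $Q$ is nonzero, so it has a nonzero off-diagonal entry. Choose $i\ne j$ to maximize $|Q_{ij}|/(\tilde w_iw_j)$. The row maxima above are attained only off the diagonal, so this pair attains both the maximum of row $i$ of $Q$ and that of row $j$ of $\tilde Q$. Thus $E_{ij}$ and $-E_{ji}$ both have the sign of $Q_{ij}$. ∎
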